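# Off-Policy Temporal-Difference Learning Has No Compact Loss Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sutton et al. (2009) proposed the projected Bellman error as an objective for off-policy learning. That objective is not an expected loss on single transitions, and optimizing it takes a second, maximizing weight vector. We ask whether any loss could replace it. We allow arbitrary losses and auxiliary parameters, any number of adaptive stages, exact expectations and free global optimization, and we count only the bits in the learned parameters. Suppose the value function is one of $K$ known candidates. On-policy, $O(\log K)$ bits suffice. Off-policy, with every state sampled, there is a sharp threshold at discount rate $1/2$. Below it, $O(\log^3K)$ bits suffice. Above it, $\Omega(\sqrt K)$ bits are necessary, even on problems that the projected Bellman error solves from $O(\log^2K)$ transitions. If some states go unsampled, then at every positive discount rate the learned parameters must be about as large as the training set itself. For control with $n$ linear features, $2^{\Omega(n)}$ bits are necessary.

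## 1. Motivation

Supervised learning rests on a simple recipe: choose a loss on single examples and minimize its expectation. Reinforcement learning has long sought the same recipe for value functions. The conventional temporal-difference (TD) update is not a gradient (Barnard 1993), except in special cases such as reversible chains (Ollivier 2018). The squared TD error is a loss, but it has the wrong minimizer when transitions are stochastic (Baird 1995).

Sutton et al. (2009) set out to find true gradient-descent methods for off-policy learning whose size is proportional to that of the value function. Their algorithms, GTD2 and TDC, minimize the mean-square projected Bellman error (MSPBE) with the help of a second weight vector. GTD2 was later understood as a saddle-point method (Liu et al. 2015). Related objectives for general function classes also contain an inner maximization (Antos, Szepesvári & Munos 2008; Dai et al. 2018; Xie & Jiang 2021). Others combine pairs of independent or nearly independent transitions (Feng, Li & Liu 2019; Qian & Zhang 2025). Are such devices necessary, or has the right loss been overlooked?

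Existing negative results do not settle this. Showing that one update is not a gradient says nothing about a loss with auxiliary parameters, or about a sequence of losses as in fitted value iteration. Elicitation complexity does count auxiliary parameters (Frongillo & Kash 2021; Jia 2026), but its lower bounds concern exact recovery under regularity conditions. Hazan and Koren (2016) proved that best-response oracles do not solve games efficiently, but their learner cannot design the function being optimized. Statistical lower bounds for offline learning (Foster et al. 2022) concern problems that no objective solves from a small sample.

In this paper we show that loss minimization, of any form, needs exponentially larger parameters than the saddle-point objective. For a class of $K$ value functions containing the true one, and for a fixed discount rate $\gamma$ and accuracy, the numbers of bits are as follows.

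| Sampling distribution | Bits for loss minimization |
|---|---|
| on-policy | $O(\log K)$ |
| every state sampled, $\gamma<1/2$ | $O(\log^3K)$ |
| every state sampled, $\gamma>1/2$ | $\Omega(\sqrt K)$ and $O(K)$ |
| arbitrary, $\gamma>0$ | $\Omega(K)$ |

Both lower bounds hold on problems where the saddle point of the MSPBE takes $O(\log K)$ bits and identifies the true value function.

## 2. Value-function approximation

We use the sampling model of Sutton et al. (2009). A policy induces a Markov chain on $N$ states, with transition matrix $P$, rewards in $[-1,1]$, discount rate $\gamma<1$ and value function $V$. A transition $(s,r,s')$ is generated by drawing $s$ from a distribution $d$ and then following the chain for one step. A *problem* consists of the chain, the rewards and $d$. We write $p$ for the distribution of $(s,r,s')$, and $\|v\|_D^2=\sum_s d_sv(s)^2$. The problem is on-policy if $P^\top d=d$.

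The learner knows $\gamma$ and a class $\mathcal F=\{f_1,\dots,f_K\}$ of functions from states to $[-1,1]$. It need only succeed when $V\in\mathcal F$. The TD error and Bellman error of a function $f$ are

$$\delta(f)=r+\gamma f(s')-f(s),\qquad e_f(s)=\mathbb E[\delta(f)\mid s].$$

The Bellman equation gives

$$e_f=(V-f)-\gamma P(V-f). \tag{1}$$

In particular, $e_f$ vanishes at every state exactly when $f=V$.

## 3. Objective functions

Given feature vectors $\phi_s\in\mathbb R^n$ for the secondary weights, the MSPBE is

$$\mathrm{MSPBE}(f)=\mathbb E[\delta\phi]^\top\mathbb E[\phi\phi^\top]^{-1}\mathbb E[\delta\phi]=\max_w\ \mathbb E\big[2\delta(f)\,w^\top\phi-(w^\top\phi)^2\big]. \tag{2}$$

We say that a problem has *gap* $g$ if $\mathrm{MSPBE}(f)\ge g^2$ for every $f\in\mathcal F$ other than $V$. This plays the role of the nonsingularity assumption in the convergence theorems for GTD2 and TDC.

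In our hard prediction problems the features are the indicators of $n=O(\log K)$ states, which we call *probes*. The probes are equally likely and together have probability at least $1/2$. Then

$$\mathrm{MSPBE}(f)=\sum_{\text{probes }x}d_x\,e_f(x)^2.$$

Such problems are easy for objective (2). By Hoeffding's inequality, $O(g^{-2}\log^2K)$ transitions give every $e_f(x)$ to within $g/3$ with high probability, which identifies $V$. Restricting $w$ to a grid of spacing $g$ does not change the minimizer over $\mathcal F$. For constant $g$, the pair $(f,w)$ therefore takes $O(\log K)$ bits.

We compare (2) with the following family of methods.

**Definition.** A *minimization method* proceeds in stages. At stage $t$ it chooses a finite ordered set $U_t$ and a real-valued loss $\ell_t(u;s,r,s')$, both of which may depend on earlier answers. It receives the first minimizer in $U_t$ of $\mathbb E_p[\ell_t(u;s,r,s')]$. Its output $\hat V$ is an arbitrary function of the answers. It *uses $m$ bits* if $\sum_t\log_2|U_t|\le m$ for every sequence of answers. A *randomized* method is a distribution over such methods, independent of the problem.

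One stage covers any architecture with $m$ bits of parameters trained to optimality on any single-transition loss. This includes a learned model followed by planning. Several stages cover target networks, fitted value iteration, boosting and two-stage regression.

We call the sequence of answers the *transcript*. There are at most $2^m$ transcripts, by Kraft's inequality. The distributions $p$ that produce a given transcript form its *cell*. Comparing two expected losses is a linear inequality in $p$, so **every cell is convex**. This observation goes back to Osband (1985). Convexity and the number of cells are all that our lower bounds use.

## 4. Derivation of the compact methods

We first give the cases in which loss minimization succeeds. Part (a) below combines the contraction argument of Tsitsiklis and Van Roy (1997) with Maurey's sampling argument (see Barron 1993). Part (b) halves the candidate set, as Chen, Li and Yannakakis (2024) do for general contractions.

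**Proposition 1.** *Suppose $V\in\mathcal F$.*

*(a) On-policy, $\|\hat V-V\|_D\le\epsilon$ can be achieved with $O\big((1-\gamma)^{-3}\epsilon^{-2}\log(2/\epsilon)\log K\big)$ bits.*

*(b) If every $d_s>0$ and $\gamma<1/2$, then $V$ can be found with $O(\log^3K)$ bits.*

*(c) If every $d_s>0$, then for any $\gamma<1$, $V$ can be found with $K-1$ bits.*

*Proof.* (a) Let $V_0=0$. Let $V_{t+1}$ minimize $\mathbb E[(r+\gamma V_t(s')-v(s))^2]$ over averages $v$ of $k$ members of $\mathcal F$, at a cost of $k\log_2K$ bits. Let $v^*$ minimize the same loss over the convex hull of $\mathcal F$.

Sampling $k$ members from a mixture representing $v^*$ gives expected excess loss at most $1/k$. The excess loss of any $v$ in the hull is at least $\|v-v^*\|_D^2$. Hence $\|V_{t+1}-v^*\|_D\le k^{-1/2}$. Both $P$ and projection onto the hull are nonexpansive in $\|\cdot\|_D$, so $\|v^*-V\|_D\le\gamma\|V_t-V\|_D$. It follows that

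$$\|V_t-V\|_D\le\gamma^t+\frac1{(1-\gamma)\sqrt k}.$$

Choose $t$ and $k$ to make each term at most $\epsilon/2$.

(b) Let $v$ be a pointwise median of the remaining candidates. For each candidate $f\ne v$, let $R_f=\|f-v\|_\infty$, attained at state $s_f$ with sign $\sigma_f$. Say that $f$ *passes* if

$$\mathbb E\big[\mathbf 1\{s=s_f\}\,(\sigma_f\delta(v)-R_f/2)\big]>0,$$

that is, if $\sigma_fe_v(s_f)>R_f/2$. Sort these candidates by decreasing $R_f$. One stage of at most $\log_2(K+1)$ bits decides whether any member of a given prefix passes. Binary search therefore finds the first passing candidate with $O(\log^2K)$ bits.

If $V\ne v$, then $V$ passes, by (1) and $1-\gamma>1/2$. So if none passes, we output $v$. Otherwise the first passing $f$ has $R_f\ge\|V-v\|_\infty$, and (1) gives

$$\sigma_f(V-v)(s_f)>R_f/2-\gamma R_f>0.$$

Thus $V$ lies strictly on a known side of the median at $s_f$. At most half the candidates do, and we repeat with those.

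(c) Given two candidates $f,f'$, let $v=(f+f')/2$ and let $s$ maximize $|f-f'|$. By (1), $e_v(s)$ has the sign of $(f-f')(s)$ if $V=f$, and the opposite sign if $V=f'$. One bit therefore eliminates a candidate. □

## 5. Proof of the lower bound when every state is sampled

This section shows that the restriction $\gamma<1/2$ in Proposition 1(b) is essential.

**Theorem 1** (No compact loss above discount rate one half)**.** *Let $1/2<\gamma<1$, $b=\gamma-1/2$ and $K\ge4$. There are a state set with $\log N=O(\sqrt K\log K)$, containing $n=O(\log K)$ probes, and a class $\mathcal F$ of $K$ functions with the following property.*

*Call a problem admissible if $V\in\mathcal F$, each probe has probability $1/(2n)$, every state has probability at least $b^2/(600N^3)$, and the problem has gap $b/3$. Any deterministic minimization method that achieves $\|\hat V-V\|_D\le1/6$ on every admissible problem uses at least*

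$$c\,b^2\sqrt K-1$$

*bits, where $c>0$ is an absolute constant.*

We will run the method on random problems in which no candidate is correct, but a hidden set of about $\sqrt K$ candidates have Bellman errors of unpredictable sign. Each cell must rule out all but one candidate by a linear inequality. To do so the method must either learn about the hidden set or inspect many states, each of which rules out at most $\sqrt K$ candidates. Either way it pays on the order of $\sqrt K$ bits.

We need two lemmas. Let $\mathbb P$ be a product distribution on a finite set, and let $\mathbb Q$ be $\mathbb P$ conditioned on an event of probability at least $e^{-J}$. For disjoint groups of coordinates $X$ and $X'$, define

$$\Delta(X\mid X')=\mathbb E_{\mathbb Q}\,\mathrm{KL}\big(\mathbb Q_{X\mid X'}\,\|\,\mathbb P_X\big).$$

This quantity obeys the chain rule, and by convexity it cannot decrease when $X'$ is enlarged. Also $\mathrm{KL}(\mathbb Q\|\mathbb P)\le J$. Part (i) of the first lemma is a form of Shearer's inequality (Chung et al. 1986).

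**Lemma 1.** *(i) If the groups $X_1,\dots,X_K$ are disjoint from $X'$, and no coordinate lies in more than $k$ of them, then $\sum_i\Delta(X_i\mid X')\le kJ$.*

*(ii) Given $K$ disjoint pairs of coordinates $y_i=(y_{i1},y_{i2})$, there are indices $a_1,\dots,a_K\in\{1,2\}$ such that, with $Y_j=y_{ja_j}$ and $Y_{-i}=(Y_j)_{j\ne i}$,*

$$\sum_i\Delta(y_i\mid Y_{-i})\le2J.$$

*Proof.* (i) Order the coordinates outside $X'$. Expand each $\Delta(X_i\mid X')$ by the chain rule, and enlarge each conditioning to all earlier coordinates. Each resulting term occurs at most $k$ times, and the distinct terms sum to at most $J$.

(ii) Choose the $a_j$ uniformly at random. Let $Y=(Y_j)_j$, and let $Y_i'$ be the other coordinate of $y_i$. Then

$$\Delta(y_i\mid Y_{-i})=\Delta(Y_i\mid Y_{-i})+\Delta(Y_i'\mid Y).$$

Switching $a_i$ shows that the first term has the same expectation as $\Delta(Y_i'\mid Y_{-i})$, which is at most the second term. By (i), the second terms sum to at most $J$. □

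The second lemma says that heavy-tailed weights let one term dominate any fixed linear combination.

**Lemma 2.** *Let $Z$ be finite, $0<\lambda<1$ and $M\ge8|Z|/\lambda$. Let $(u_z)_{z\in Z}$ be independent and uniform on $\{1,\dots,M\}$, and let $x_z\ge0$, not all zero. With probability at least $\lambda/16$, some $z$ satisfies*

$$\sum_{z'\ne z}x_{z'}u_{z'}^{-2}\le\lambda\,x_zu_z^{-2}.$$

*Proof.* Discard zero coefficients and rescale so that $x_z=a_z^2$ with $\sum_za_z=1$. Write $u_z=\lceil Mv_z\rceil$ with $v_z$ uniform on $(0,1]$. Put $t_z=a_z^2(M/u_z)^2\le a_z^2/v_z^2$ and $\zeta=\lambda/4$.

The event $v_z\le\zeta a_z-1/M$ implies $t_z\ge\zeta^{-2}$. The probabilities of these events sum to at least $\zeta-|Z|/M\ge\zeta/2$.

Now fix $z$. The probability that some $z'\ne z$ has $v_{z'}\le\zeta a_{z'}$ is at most $\zeta$. Moreover,

$$\mathbb E\sum_{z'\ne z}a_{z'}^2v_{z'}^{-2}\,\mathbf 1\{v_{z'}>\zeta a_{z'}\}\le1/\zeta.$$

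By Markov's inequality, $\sum_{z'\ne z}t_{z'}\le\lambda\zeta^{-2}$ with probability at least $1-\zeta-1/4\ge1/2$, independently of $v_z$. At most one $z$ can dominate, so the total probability is at least $\zeta/4$. □

*Proof of Theorem 1.* Let $L=\lceil72\ln K\rceil$. Fix codewords $c_1,\dots,c_K\in\{\pm1\}^L$, any two of which differ in at least $L/4$ places. Random codewords have this property with positive probability, by Hoeffding's inequality. Let $k=\lfloor\sqrt K\rfloor$.

*The class.* There are two kinds of state.

- The $n=4L$ probes are triples $(l,a,\sigma)$ with $1\le l\le L$, $a\in\{1,2\}$ and $\sigma=\pm1$. We set $f_i(l,a,\sigma)=c_{il}/2$.
- The *patterns* form the set $Z$ of vectors $z\in\{-1,0,1\}^K$ with at most $k$ nonzero entries. We set $f_i(z)=z_i$.

On the probes alone, any two candidates are at distance at least $1/\sqrt8>1/3$. The output is constant on a cell, so the admissible problems in a cell all have the same value function.

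*The random problem.* Let $M=\lceil16|Z|/b\rceil$ and $q=k/(2K)$. Under $\mathbb P$, the following coordinates are independent.

- Each pattern $z$ has $\omega_z=(\rho_z,u_z)$, uniform on $\{\pm1\}\times\{1,\dots,M\}$.
- Each candidate $i$ has two uniform signs $y_{i1},y_{i2}$.
- Each candidate $i$ has a status $\nu_i$. With probability $1-q$ it is *inactive*. Otherwise it is *active*, and $\nu_i$ is a uniform pair of signs $(\xi_i,\xi_i')$.

With probability at least $1/2$, at most $k$ candidates are active. On this event we define a problem. Each probe has probability $1/(2n)$ and reward $0$. Pattern $z$ has reward $\rho_z/2$ and probability

$$d_z=\frac{u_z^{-2}}{2\sum_{z'}u_{z'}^{-2}}\ge\frac1{2|Z|M^2}\ge\frac{b^2}{600N^3}.$$

The successor of any state $s$ is a random pattern with independent entries. Its $i$th entry is $\operatorname{sign}\mu_i(s)$ with probability $|\mu_i(s)|$, and zero otherwise. Thus $e_{f_i}(s)=r(s)+\gamma\mu_i(s)-f_i(s)$.

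For inactive $i$ we set $\mu_i=0$, so the successor does lie in $Z$. For active $i$ we choose $\mu_i$ so that

$$e_{f_i}(s)=\begin{cases}b\,\sigma\,y_{ia}\,c_{il}&s=(l,a,\sigma),\\ b\,\xi_i'&s=z,\ z_i=0,\\ b\,\xi_i&s=z,\ z_i=\rho_z,\\ 3\rho_z/2&s=z,\ z_i=-\rho_z.\end{cases} \tag{3}$$

The last case is $\mu_i(s)=0$. In the other three, $|f_i(s)-r(s)|=1/2$, so $\gamma|\mu_i(s)|\le1/2+b=\gamma$, as required. This is where $\gamma>1/2$ is used.

Run the $m$-bit method on this problem. For some transcript, the event $A$ that the problem is defined and produces that transcript has probability at least $2^{-m-1}$. Let $\mathbb Q=\mathbb P(\cdot\mid A)$ and $J=(m+1)\ln2$.

*The information available.* Choose $Y_j=y_{ja_j}$ by Lemma 1(ii). Let $\Omega_i=(\omega_z:z_i\ne0)$, and write $y$ and $\omega$ for all coordinates of those types. Define

$$\alpha_i=\Delta(y_i,\Omega_i\mid Y_{-i}),\qquad\beta_i=\Delta(\nu_i\mid y,\omega).$$

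We have $\alpha_i\le\Delta(y_i\mid Y_{-i})+\Delta(\Omega_i\mid y)$, and each $\omega_z$ lies in at most $k$ of the groups $\Omega_i$. Lemma 1 therefore gives

$$\sum_i\alpha_i\le(k+2)J,\qquad\sum_i\beta_i\le J. \tag{4}$$

*Separation.* Call $i$ *excluded* if our cell contains no admissible problem with $V=f_i$. At least $K-1$ indices are excluded. Fix one, and fix a value of $Y_{-i}$ that occurs in $A$. For each point of $A$ with that value, consider the vector

$$E_i=\big(d_s\,e_{f_i}(s)\big)_s\in\mathbb R^N,$$

which is linear in $p$. We claim that zero is not in the convex hull of these vectors.

If it were, the corresponding mixture of the distributions $p$ would lie in the cell and have $V=f_i$. It would also satisfy the conditions on $d$. To check its gap, take $j\ne i$ and a probe $x=(l,a_j,-Y_j)$. In each component of the mixture, $c_{jl}\,e_{f_j}(x)$ equals $-b$ if $j$ is active and $-1/2$ otherwise. So in the mixture $|e_{f_j}|\ge b$ on $L$ probes, and $\mathrm{MSPBE}(f_j)\ge b^2/8$. The mixture would be admissible, a contradiction.

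The hull is compact, so there is a vector $w\in\mathbb R^N$, depending only on $i$ and $Y_{-i}$, such that

$$w^\top E_i>0\quad\text{at every point of }A. \tag{5}$$

*The cost of one exclusion.* When $i$ is active, (3) splits $w^\top E_i$ into three parts:

1. The probes contribute a linear form in $(y_{i1},y_{i2})$, with coefficients determined by $w$.
2. The patterns with $z_i=0$ contribute $\xi_i'$ times a function of $w$ and $\omega$.
3. The patterns with $z_i\ne0$ contribute a positive multiple of $\sum_{z:z_i\ne0}w_zu_z^{-2}e_{f_i}(z)$.

Let $G$ be the event that the linear form in part 1 is at most zero and that one of the following holds. Either $w_z=0$ for every $z$ with $z_i\ne0$, or some $z$ with $z_i=\rho_z$ and $w_z\ne0$ satisfies

$$\sum_{z'\ne z:\ z_i'\ne0}|w_{z'}|u_{z'}^{-2}\le\frac b2\,|w_z|u_z^{-2}. \tag{6}$$

This event depends only on $(Y_{-i},y_i,\Omega_i)$. Suppose $Y_{-i}$ is fixed and $(y_i,\Omega_i)$ is drawn from $\mathbb P$. By symmetry of $y_i$, Lemma 2 with $\lambda=b/2$, and independence of the signs $\rho_z$, the event $G$ has probability at least

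$$\eta=\frac12\cdot\frac b{32}\cdot\frac12=\frac b{128}.$$

If $\mathbb Q(G)\le\eta/2$, then Pinsker's inequality gives $\alpha_i\ge\eta^2/2$.

On the other hand, fix any $(y,\omega)$ in $G$. Some value of $\xi_i'$ makes part 2 nonpositive. Some value of $\xi_i$ makes part 3 nonpositive. Indeed, under (6) the term for $z$ has magnitude $b|w_z|u_z^{-2}$ and its sign is controlled by $\xi_i$, while the other terms total at most $(3b/4)|w_z|u_z^{-2}$.

So one active status, of $\mathbb P$-probability $q/4$, would violate (5). It has conditional $\mathbb Q$-probability zero, and the conditional divergence of $\nu_i$ is at least $-\ln(1-q/4)\ge q/4$. Hence $\beta_i\ge(q/4)\,\mathbb Q(G)$.

Every excluded $i$ therefore has $\alpha_i\ge\eta^2/2$ or $\beta_i\ge q\eta/8$. By (4),

$$K-1\le J\left(\frac{2(k+2)}{\eta^2}+\frac{16K}{k\eta}\right).$$

With $k=\lfloor\sqrt K\rfloor$, this gives $m+1\ge c\,b^2\sqrt K$. □

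## 6. Proof of the lower bound for arbitrary sampling

The convergence theorems for GTD2 and TDC do not require every state to be sampled. In that generality the threshold disappears, and the lower bound grows as the gap shrinks. We also obtain a bound for randomized methods.

**Theorem 2** (Minimizers as large as the data)**.** *Let $0<\gamma<1$ and $K=kB\ge2$, with $B$ a power of two. There are a state set of size $N=(2B)^k+O(\log K)$ and a class $\mathcal F$ of $K$ functions for which the following hold. The task is to achieve $\|\hat V-V\|_D\le\gamma/5$ whenever $V\in\mathcal F$, $d$ is uniform on the probes, and the problem has gap $g$.*

*(a) For $g=\gamma/(3\sqrt B)$, every deterministic minimization method uses at least $(K-1)/2$ bits.*

*(b) For $k=1$, $K$ sufficiently large and $g=\gamma/(10\sqrt{K\ln K})$, every randomized minimization method that succeeds with probability at least $2/3$ on each such problem uses at least $K/3$ bits.*

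The MSPBE solves these problems from $O(g^{-2}\log^2K)$ transitions, each described by $O(\log N)$ bits. For fixed $\gamma$, both lower bounds are within a factor $\mathrm{polylog}\,K$ of the size of that entire training set. The same is true of Theorem 1.

*Proof.* Use the codewords of Section 5. There are $n=2L$ probes $x=(l,a)$ with $a\in\{1,2\}$, and we write $c_{ix}=c_{il}$. Each probe $x$ has a relay state $x'$.

Let $H$ be a $B\times B$ Hadamard matrix. The remaining states are the vectors $z\in\{\pm1\}^K$ made of $k$ blocks, each block being a column of $H$ or its negative. Set

$$f_i(x)=\gamma c_{ix}/2,\qquad f_i(x')=c_{ix},\qquad f_i(z)=z_i.$$

Any two candidates are at distance at least $\gamma/2$, so a successful method identifies $V$.

From probe $x$ the reward is zero. With probability $1/2$ the chain moves to $x'$. Otherwise it moves to a random $z$ with $\mathbb E[z_i]=X_{ix}$, where $X$ is a $K\times n$ matrix. Then

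$$e_{f_i}(x)=\gamma X_{ix}/2. \tag{7}$$

All other states are absorbing and are never sampled. If row $X_i$ is zero, giving each of them reward $(1-\gamma)f_i(s)$ makes $V=f_i$ without changing $p$.

(a) Let $X_{i,(l,a)}=y_{ia}/\sqrt B$, where the $y_{ia}$ are independent uniform signs. These means are attainable. Each block of a column of $X$ is a unit vector, so it equals $H\lambda$ for a vector $\lambda$ with $\|\lambda\|_1\le\sqrt B\|\lambda\|_2=1$.

Condition on a transcript of probability at least $2^{-m}$, and apply Lemma 1(ii) with $J=m\ln2$. Suppose two sign arrays with this transcript agree on $Y_{-i}$ and have opposite $y_i$. The midpoint of their distributions lies in the cell and has $X_i=0$. Every other row keeps magnitude $B^{-1/2}$ on at least half the probes, so by (7) the midpoint has gap $\gamma/\sqrt{8B}>g$.

This can happen for at most one $i$. For every other $i$, the pair $y_i$ takes at most two of its four values given $Y_{-i}$, so $\Delta(y_i\mid Y_{-i})\ge\ln2$. Thus $(K-1)\ln2\le2m\ln2$.

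(b) Let $X$ be uniform on $[-\tau,\tau]^{K\times n}$, where $\tau^2=1/(6K\ln K)$. When the chain leaves $x$ for a vector $z$, choose that vector with probability

$$\frac1{2K}\Big(1+\sum_jX_{jx}z_j\Big).$$

Because $HH^\top=KI$, this gives the required means. It also makes $p$ affine in $X$. Some of these numbers may be negative, but the method's comparisons of expected losses still define a transcript $h$, and the cells are convex in $X$.

Consider setting $X_i=0$ and leaving the other rows random. By Hoeffding's inequality, some transition probability is negative with probability at most $2nK\cdot K^{-3}$. Some other row has mean square below $\tau^2/4$ with probability at most $Ke^{-n/72}\le1/K$. Outside these events we have a valid problem with $V=f_i$ and gap $\gamma\tau/4>g$.

Fix the method's random seed, and let $\hat\imath(h)$ index the candidate nearest to its output. Let $\epsilon_i$ be the probability that $\hat\imath(h)\ne i$ when $X_i=0$. For large $K$, the average of $\epsilon_i$ over seeds is at most $2/5$.

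Let $\kappa_v(h)$ be the probability of transcript $h$ when $X_i=v$. It is the normalized volume of a slice of a convex set, so the Brunn–Minkowski inequality gives

$$\sqrt{\kappa_v(h)\,\kappa_{-v}(h)}\le\kappa_0(h).$$

Use this when $\hat\imath(h)\ne i$, and bound the geometric mean by the arithmetic mean otherwise. Averaging over $v$ gives

$$\mathbb E_v\sum_h\sqrt{\kappa_v(h)\,\kappa_{-v}(h)}\le\epsilon_i+\Pr[\hat\imath(h)=i], \tag{8}$$

where the last probability is for uniform $X$.

We convert (8) to information in the manner of Bar-Yossef et al. (2004). Let $\bar\kappa=\mathbb E_v\kappa_v$. Since $\|\sqrt{\kappa_v}-\sqrt{\bar\kappa}\|_2^2\le\mathrm{KL}(\kappa_v\|\bar\kappa)$, the triangle inequality gives

$$\mathbb E_v\|\sqrt{\kappa_v}-\sqrt{\kappa_{-v}}\|_2^2\le4\,I(h;X_i),$$

where $I$ is mutual information. With (8), this yields

$$I(h;X_i)\ge\tfrac12\big(1-\epsilon_i-\Pr[\hat\imath(h)=i]\big).$$

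The rows are independent, so $\sum_iI(h;X_i)\le I(h;X)\le m\ln2$. Summing over $i$ and averaging over seeds gives $m\ln2\ge(3K/5-1)/2$. Hence $m\ge K/3$ for large $K$. □

## 7. Control with linear function approximation

The preceding classes were built for the purpose. In control, the maximization over actions creates the same difficulty inside an ordinary linear architecture. Following Maei et al. (2010), define the MSPBE by (2) with state–action features and

$$\delta(\theta)=r+\gamma\max_{a'}\theta^\top\phi(s',a')-\theta^\top\phi(s,a).$$

**Theorem 3** (Linear control)**.** *Let $0<\gamma<1$ and $K\ge2$. There is a family of decision processes with bounded rewards, at most $K$ actions, and a common set of $O(\log K)$ features, in each of which $Q^*=\theta^\top\phi$ for some $\theta$ with $\|\theta\|_\infty\le1$. Any deterministic minimization method that always finds $\theta$ with $\|\theta\|_\infty\le1$ and $\sqrt{\mathrm{MSPBE}(\theta)}\le\gamma/20$ uses at least $(K-1)/2$ bits.*

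*Proof.* Take the problems constructed in Section 6 with $B=1$, some row $X_i=0$, and gap $\gamma/3$. The proof of Theorem 2(a) requires correctness only on these. Regard $c_j$ as the vector $(c_{jx})_x\in\{\pm1\}^n$. Write $\theta=(\bar\theta,\theta_0)\in\mathbb R^{n+1}$ and $\theta^j=(c_j,1)$.

Probe $x$ and relay $x'$ each have one action, with features $(\gamma\mathbf 1_x/2,0)$ and $(\mathbf 1_x,0)$, where $\mathbf 1_x$ is a coordinate vector. State $z$ has actions $j=1,\dots,K$, with features $(4c_j/n,\ z_j-4)$. Distinct codewords have inner product at most $n/2$, so the greedy value of $z$ under $\theta^j$ is $z_j$. Thus $\theta^j$ reproduces $f_j$.

Add an anchor state with one action, feature vector $(0,-1)$ and reward $-1-\gamma$. It leads to a new state whose $K$ actions have features $(c_j/n,0)$. Sample the anchor with probability $1/2$, and a uniform probe otherwise. Every unsampled action terminates with reward $(\theta^i)^\top\phi$. Then $Q^*=(\theta^i)^\top\phi$.

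For $\|\theta\|_\infty\le1$, the Bellman error at the anchor is

$$-\gamma\min_j\|\bar\theta-c_j\|_1/n-(1-\theta_0).$$

Suppose $\sqrt{\mathrm{MSPBE}(\theta)}\le\epsilon=\gamma/20$, and let $j$ attain this minimum. The sampled features are multiples of distinct coordinate vectors, so the MSPBE equals the mean-square Bellman error. Hence

$$\|\bar\theta-c_j\|_1/n+(1-\theta_0)\le\sqrt2\,\epsilon/\gamma.$$

Replacing $\theta$ by $\theta^j$ changes the greedy value of each $z$ by at most $5\sqrt2\,\epsilon/\gamma$. The changes at a probe and at its relay cancel, so the Bellman error at each probe changes by at most $2.5\sqrt2\,\epsilon$. The root-mean-square error of $f_j$ on the probes is therefore at most $3.5\sqrt2\,\epsilon<\gamma/3$, which forces $j=i$.

The anchor transition is the same in every problem, so each expected loss here is also an expected loss for the prediction problem. The control method thus identifies $V$ there with the same number of bits, and Theorem 2(a) applies. □

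## 8. Conclusion

Sutton et al. (2009) obtained off-policy convergence by doubling the number of weights. Our results show that, for general function classes and for linear control, the role of the additional weights matters. A short vector that is maximized over can do what would otherwise take exponentially many bits of minimized parameters. A compact objective must leave the single-transition minimization framework, as saddle-point objectives and losses on pairs of transitions do.

The results have limits. They compare objectives, and do not imply that the saddle point is easy to compute for a nonconvex class. Theorems 1, 2(a) and 3 concern deterministic methods, and the randomized bound needs a small gap. In Theorem 1 every state is sampled, but some only rarely. We prove no lower bound for unconstrained linear prediction, where LSTD needs only $O(n^2)$ statistics. The case $\gamma=1/2$ remains open, as does the exact exponent of $K$, between $1/2$ and $1$, above that threshold.
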